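\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\title{Note on a Monotone Coupling for Randomized Rank-1 Lattices and Latin Hypercube Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In [Note on pairwise negative dependence of randomized rank-1 lattices, arXiv:1903.02261] Marcin Wnuk and Michael Gnewuch proved that randomly shifted and jittered rank-1 lattices and Latin hypercube samples are, in every dimension, pairwise negatively dependent and coordinatewise independent NQD sampling schemes. We give a simpler proof of their theorem. In both schemes one sample point can be written as a nonincreasing function of another sample point, with independent noise as a second argument. Conditioning the latter point to lie in a box anchored at $1$ moves it up, and therefore moves the former point down. The argument treats all coordinates at once. It needs no formula for the joint probabilities, no case analysis of the boxes, no induction and no correlation inequality.
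\end{abstract}

\section{Introduction}

The integral of a square-integrable function $f:[0,1)^d \to \R$ is commonly estimated by the average
\[
\mu_{\mathcal{P}} f = \frac{1}{N} \sum_{j=1}^N f(p_j)
\]
over a random point set $\mathcal{P} = (p_j)_{j=1}^N$. Independent uniform points give the Monte Carlo (MC) estimator $\mu^{MC} f$. Randomized quasi-Monte Carlo methods use dependent points, which cover the cube more evenly. Lemieux \cite{Lem18} showed that suitable negative dependence of pairs of points keeps the variance of such a method from exceeding that of MC for integrands with monotonicity properties.

We recall the relevant notions in the form used in \cite{WG19}. Throughout, $d \geq 1$ and $N \geq 2$. The $i$-th coordinate of a vector $x$ is $x^{(i)}$, and inequalities between vectors are meant coordinatewise. A \emph{sampling scheme} is an exchangeable family $(p_j)_{j=1}^N$ of points, each uniform on $[0,1)^d$. Write $\mathcal{C}_1^d$ for the family of boxes $[x,1) = \prod_{i=1}^d [x^{(i)},1)$ with $x \in [0,1)^d$. A sampling scheme is \emph{pairwise negatively dependent} if
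\begin{equation}\label{PND}
\Prob(p_1 \in Q, p_2 \in R) \leq \Prob(p_1 \in Q) \Prob(p_2 \in R)
\quad \text{for all } Q,R \in \mathcal{C}_1^d.
\end{equation}
It is \emph{coordinatewise independent NQD} (negatively quadrant dependent) if the $d$ pairs $(p_1^{(i)}, p_2^{(i)})$ are independent and each of them satisfies
\begin{equation}\label{NQD}
\Prob(p_1^{(i)} \geq s, p_2^{(i)} \geq t) \leq \Prob(p_1^{(i)} \geq s) \Prob(p_2^{(i)} \geq t)
\quad \text{for all } s,t \in [0,1).
\end{equation}

Wnuk and Gnewuch \cite[Theorem 3.4]{WG19} established both properties for randomly shifted and jittered rank-1 lattices and for Latin hypercube sampling (LHS); see also \cite{WGH19}. They treat $d=1$ by computing a conditional probability in two cases, according to whether the left endpoints of $Q$ and $R$ share a stratum. They then find the law of two lattice points by solving a linear system and by induction on $d$, recognize it as the law of two LHS points, and multiply the one-dimensional bounds.

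Once that law is known, other routes are available. McKay, Beckman and Conover \cite{MBC79} proved their variance bound for LHS by computing the joint distribution function of two strata and applying a theorem of Lehmann \cite{Leh66}. Craiu and Meng \cite{CM05} derived negative association of LHS from the theorem of Joag-Dev and Proschan \cite{JP83} on permutation distributions. Wiart, Lemieux and Dong \cite{WLD21} gave a general criterion for scrambled point sets, which can be applied in base $N$ and rests on case-by-case volume estimates.

In this note we replace these computations and theorems by a coupling, which reduces \eqref{PND} to an inclusion of events. The ideas behind it are classical. That stochastic monotonicity implies quadrant dependence is due to Lehmann \cite{Leh66}; see \cite{BSS85} for a multivariate version. The map $T$ below is a continuous form of the folklore recipe for drawing two distinct integers. That a random invertible affine map modulo a prime sends two distinct residues to a uniform pair of distinct residues is familiar from hashing \cite{CW79}. The observation that the two schemes have the same pair law belongs to \cite{WG19}. Our contribution is the short proof assembled from these ideas, and it uses none of the cited results.

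\section{Stratified Sampling and Two Multidimensional Versions}

Let $\F = \{0,\ldots,N-1\}$ and $\F^* = \F \setminus \{0\}$. The \emph{strata} of $[0,1)$ are the intervals $[\frac{k}{N}, \frac{k+1}{N})$, $k \in \F$, and $I(y)$ denotes the stratum containing $y$. \emph{Simple stratified sampling} draws one uniform point from each stratum, independently, and lists the points in random order. Thus, if one point is at $y$, any other point is uniform on $[0,1) \setminus I(y)$.

To produce such a point, take the shorter interval $[0,1-\frac{1}{N})$ and open a gap in it at $I(y)$. For $v \in [0,1-\frac{1}{N})$ and $y \in [0,1)$ put
\[
T(v,y) = v + \frac{1}{N}\, \mathbf{1}_{\{v \,\geq\, \lfloor Ny \rfloor / N\}}.
\]

\begin{lemma}\label{Gap}
The map $T$ is nonincreasing in $y$. If $V$ is uniform on $[0,1-\frac{1}{N})$, then $T(V,y)$ is uniform on $[0,1) \setminus I(y)$.
\end{lemma}

\begin{proof}
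Raising $y$ cannot raise the indicator. With $k = \lfloor Ny \rfloor$, the map $T(\cdot,y)$ fixes $[0,\frac{k}{N})$ and translates $[\frac{k}{N}, 1-\frac{1}{N})$ onto $[\frac{k+1}{N},1)$.
\end{proof}

For vectors $v$ and $y$ we apply $T$ coordinatewise.

The two multidimensional schemes have the common form
\begin{equation}\label{Form}
p_j = \frac{c_j + U_j}{N}, \qquad j = 1,\ldots,N.
\end{equation}
The random vector $c_j \in \F^d$ selects a cell of side length $\frac{1}{N}$, and the \emph{jitter} $U_j$ selects a position in that cell. The $U_j$ are uniform on $[0,1)^d$, independent of each other and of $(c_j)_{j=1}^N$. Only the choice of the cells differs.

\subsection{Randomly Shifted and Jittered Rank-1 Lattice}

Here $N$ is prime. Choose a generating vector $g \in (\F^*)^d$, a shift $S \in \F^d$ and a permutation $\pi$ of $\{1,\ldots,N\}$, uniformly and independently. The \emph{randomly shifted and jittered (RSJ) rank-1 lattice} is \eqref{Form} with
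\[
c_j = \big( (\pi(j)-1)\, g + S \big) \bmod N.
\]
This is the construction of \cite{WG19}, with generating vector, shift and jitter measured in units of $\frac{1}{N}$.

\subsection{Latin Hypercube Sampling}

Here $N$ need not be prime. Choose permutations $\pi_1,\ldots,\pi_d$ of $\{1,\ldots,N\}$, uniformly and independently. \emph{Latin hypercube sampling} \cite{MBC79} is \eqref{Form} with
\[
c_j = (\pi_1(j)-1, \ldots, \pi_d(j)-1).
\]

In both schemes the points are exchangeable. Indeed, relabeling them by a fixed permutation $\sigma$ composes the random permutations with $\sigma$ and reorders the $U_j$, which preserves the joint law of all the ingredients.

\section{Pairwise Negative Dependence by Monotone Coupling}

From now on $\mathcal{P} = (p_j)_{j=1}^N$ is either of the two schemes. We first represent the pair $(p_1,p_2)$ by means of $T$, and then read off the theorem.

\begin{lemma}\label{Rep}
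Let $V$ and $Y$ be independent and uniform on $[0,1-\frac{1}{N})^d$ and $[0,1)^d$, respectively. Then $(p_1,p_2)$ has the same law as $(T(V,Y),Y)$.
\end{lemma}

\begin{proof}
We claim that $c_2$ is uniform on $\F^d$ and that, given $c_2$, the vector $c_1$ is uniform among the vectors differing from $c_2$ in every coordinate. For LHS this holds because the $(\pi_i(1),\pi_i(2))$ are independent uniform pairs of distinct numbers. For the lattice, the difference
\[
c_1 - c_2 \equiv (\pi(1)-\pi(2))\, g \pmod N
\]
is uniform on $(\F^*)^d$, since for each $\pi$ multiplication by $\pi(1)-\pi(2)$ permutes the nonzero residues modulo the prime $N$. Whatever $\pi$ and $g$ are, the shift $S$ makes $c_2$ uniform on $\F^d$. So $c_2$ is uniform and independent of the difference, which is the claim.

Adding the independent jitters, we see that $p_2$ is uniform on $[0,1)^d$ and that, given $p_2 = y$, the point $p_1$ is uniform on $\prod_{i=1}^d \big( [0,1) \setminus I(y^{(i)}) \big)$. By Lemma \ref{Gap} this is the law of $T(V,y)$.
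\end{proof}

\begin{theorem}[Wnuk and Gnewuch]\label{Main}
In every dimension $d$, the RSJ rank-1 lattice (for prime $N$) and Latin hypercube sampling (for all $N \geq 2$) are sampling schemes that are pairwise negatively dependent and coordinatewise independent NQD.
\end{theorem}

\begin{proof}
The points are exchangeable and $p_2$ is uniform by Lemma \ref{Rep}, so $\mathcal{P}$ is a sampling scheme.

Let $Q = [q,1)$ and $R = [r,1)$, and take $V,Y$ as in Lemma \ref{Rep}. Push $Y$ up into $R$ by setting
\[
Z^{(i)} = Y^{(i)} + r^{(i)} (1 - Y^{(i)}), \qquad i = 1,\ldots,d.
\]
Then $Z$ is uniform on $R$ and independent of $V$, so $(V,Z)$ has the law of $(V,Y)$ conditioned on $Y \in R$. Since $Z \geq Y$, Lemma \ref{Gap} gives $T(V,Z) \leq T(V,Y)$. Hence
\[
\Prob(p_1 \in Q \mid p_2 \in R) = \Prob\big(T(V,Z) \geq q\big) \leq \Prob\big(T(V,Y) \geq q\big) = \Prob(p_1 \in Q),
\]
which is \eqref{PND}.

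Inequality \eqref{NQD} is the special case in which all sides of $Q$ and $R$ except the $i$-th are $[0,1)$. Finally, the $i$-th coordinates of $T(V,Y)$ and $Y$ depend only on $(V^{(i)},Y^{(i)})$, so the pairs $(p_1^{(i)},p_2^{(i)})$ are independent.
\end{proof}

\begin{remark}
The only property of $Q$ that we used is that $x \in Q$ and $x \leq x' \in [0,1)^d$ imply $x' \in Q$. So \eqref{PND} holds for every Borel set $Q$ with this property, for example for any finite union of boxes anchored at $1$.
\end{remark}

In \cite{WG19} a variance bound is deduced from the theorem and \cite[Corollary 2]{Lem18}. It can also be obtained from Lemma \ref{Rep} by the usual argument for antithetic variates. For this purpose only, we quote Harris' inequality in the form of \cite[Theorem 2.1]{EPW67}: if $Y$ has independent coordinates, $F$ and $G$ are nondecreasing in each coordinate, and $F(Y)$ and $G(Y)$ are square-integrable, then $\Cov(F(Y),G(Y)) \geq 0$. By changing signs of coordinates, it suffices that in each coordinate $F$ and $G$ are both nondecreasing or both nonincreasing.

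\begin{corollary}
Let $f:[0,1)^d \to \R$ be square-integrable and, for each $i$, either nondecreasing or nonincreasing in the $i$-th coordinate. Then both schemes satisfy
\[
\Var(\mu_{\mathcal{P}} f) \leq \Var(\mu^{MC} f).
\]
\end{corollary}

\begin{proof}
By exchangeability,
\[
\Var(\mu_{\mathcal{P}} f) = \Var(\mu^{MC} f) + \frac{N-1}{N} \Cov(f(p_1),f(p_2)).
\]
For fixed $v$, the functions $f$ and $-f(T(v,\cdot))$ are monotone in the same direction in each coordinate. The latter is square-integrable for almost every $v$, because $T(V,Y)$ is uniform. Harris' inequality therefore gives
\[
\E\big[f(T(v,Y)) f(Y)\big] \leq \E\big[f(T(v,Y))\big] \E\big[f(Y)\big].
\]
Averaging over $v$ and using Lemma \ref{Rep}, we get $\Cov(f(p_1),f(p_2)) \leq 0$.
\end{proof}

\subsection{The Role of Each Randomization Step}

Wnuk and Gnewuch \cite[Section 3.1]{WG19} also point out that the theorem can fail if the random generating vector, the shift or the jitter is omitted. The proof of Lemma \ref{Rep} shows what each of them contributes.

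\begin{itemize}
\item[(i)] The random generating vector makes $c_1 - c_2 \bmod N$ uniform on $(\F^*)^d$. This is the only place where $N$ has to be prime.
\item[(ii)] The shift makes $c_2$ uniform and independent of that difference.
\item[(iii)] The jitter spreads each point uniformly over its cell. Since the jitters are independent, $p_2$ influences $p_1$ only through the position of the gap in each coordinate.
\end{itemize}
Lemma \ref{Rep} remains true for the lattice with any fixed permutation $\pi$. The randomness of $\pi$ serves only to make the points exchangeable.

\end{document}
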